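# HIDDEN JUMPS IN THE ERGODIC CONTROL OF REFLECTED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the optimal long run average cost, known for every cost of the state, reveals that a controlled reflected process has jumps. The domain is smooth, bounded and of dimension $d\ge2$, the diffusion matrix $a$ is uniformly elliptic and Hölder continuous, and the jumps land inside the domain. Every such diffusion with bounded controlled drift has a twin with jumps, of any prescribed order in $(0,2)$, with the same invariant density under every feedback. This has a sharp limit. Consider the models whose drift sets have width at least $\kappa|aq|$ along each vector $q$, where $\kappa>0$, whose control multiplies the intensity of a jump $z$ by a factor in $[1,1+C_0|z|]$, and whose Lévy kernel has a bounded moment of order $\gamma\in(0,2)$. This class contains a model with hidden jumps if and only if $\gamma C_0>\kappa$.

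**Key words and phrases:** Reflected jump diffusion, ergodic control, inverse problem, invariant density, Lévy kernel, Hamilton-Jacobi-Bellman equation.

**2020 AMS Subject Classification.** Primary: 93E20, 60J76. Secondary: 35R30, 35R09, 49N45.

# Introduction

Our subject is the information carried by the optimal cost of an ergodic control problem. We use the model of Menaldi and Robin [13], who extended their earlier work [12] to unbounded jump measures. The state is an obliquely reflected diffusion with jumps. The control changes the drift, and it adds jumps with a density of first order in the jump size. Each cost $f(x)$ of the state gives an optimal average cost $\lambda(f)$. Can one tell from the map $f\mapsto\lambda(f)$ whether the process jumps?

In dimension $d\ge2$ the answer depends on exactly the two features just mentioned, the unbounded jump measure and the first order density. Every controlled diffusion in our class can be given jumps without changing the invariant density of any feedback (Theorem 2.1). On the other hand, if the drift can be steered in every direction, hidden jumps must be very frequent. Their rate above size $\varepsilon$, integrated over the domain, is at least a constant times $\varepsilon^{-\kappa/C_0}$, where $\kappa$ and $C_0$ measure the strength of the control on the drift and on the jumps (Theorem 3.2). The exponent is optimal (Corollary 3.3).

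Under the same steering assumption, bounded jump measures are therefore never hidden. We also show that $\lambda(\cdot)$ then determines the direction of reflection, and the diffusion matrix up to a scalar function (Theorem 2.3). Among models which control drift and jumps separately, it determines the convex hull of the available Lévy measures, up to the unit of time (Theorem 2.4).

The closest earlier work that we know is the inverse problem of Donsker and Varadhan [5]. There the principal eigenvalues, for all potentials and all domains, determine a smooth diffusion up to a Doob transform and time reversal. Dávila and Topp [4] proved a version for a class of stable-like operators. Both papers compare two linear operators of the same kind, and we borrow the idea of concentrating test functions at a point. Our operators are nonlinear, the control sets are unknown, and a local operator is compared with a nonlocal one.

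Related inverse problems concern effective Hamiltonians (cf. Luo et al. [11]) and a single invariant measure (cf. Liu and Liu [9]). It is also known that *one* prescribed density can be made invariant for a jump process (cf. Şimşekli [16], Huang et al. [8]). Theorem 2.1 matches all feedbacks at once.

The plan is the following:

**Section 1** sets up the model and the direct problem.

**Section 2** constructs hidden jumps and compares models with the same optimal cost.

**Section 3** finds the critical order of hidden jumps.

# 1 Basic Properties

In this section we fix the assumptions and collect the facts about the direct problem which are used later.

## 1.1 Controlled Diffusions with Jumps

Throughout, $d\ge2$ and $\mathcal O\subset\mathbb R^d$ is a bounded connected open set with $C^{2+\alpha}$ boundary, $0<\alpha<1$, and outward normal $n$. Let $L_0=a(x):\nabla^2$ and $B=b(x)\cdot\nabla$, where

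$$a\in C^\alpha(\bar{\mathcal O})\text{ is symmetric and positive definite},\qquad b\in C^{1+\alpha}(\partial\mathcal O),\quad b\cdot n>0.\tag{1.1}$$

Put $\delta u(x,z)=u(x+z)-u(x)-z\cdot\nabla u(x)$ and $I_0u(x)=\int\delta u(x,z)M_0(x,dz)$. The Borel kernel $M_0$ satisfies, for some $0<\gamma<2$,

$$M_0(x,\cdot)\text{ is carried by }\{z\ne0:x+z\in\mathcal O\},\qquad \sup_{x\in\mathcal O}\int|z|^\gamma M_0(x,dz)<\infty.\tag{1.2}$$

The control $v$ ranges over a compact metric space $V$. The drift $g(x,v)$, the jump density $c(x,v,z)$ and the control cost $\ell(x,v)$ are Borel functions, continuous in $v$, such that

$$g\text{ and }\ell\text{ are bounded},\qquad 0\le c(x,v,z)\le C_0|z|,\tag{1.3}$$

with $C_0>0$. The controlled generator is

$$\mathcal L_vu=L_0u+I_0u+g(x,v)\cdot\nabla u+\int[u(x+z)-u(x)]\,c(x,v,z)M_0(x,dz).\tag{1.4}$$

We use the same notation for a Borel feedback $v=v(x)$.

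A *model* is a collection $(a,b,M_0,V,g,c,\ell)$ satisfying (1.1)–(1.3). It *has jumps* if $M_0(x,\cdot)\neq0$ on a set of positive Lebesgue measure. The models of [13] are included. Indeed, their Jacobian condition makes each jump map open, so it sends $\mathcal O$ into $\mathcal O$.

Let $G(x)$ be the convex hull of $g(x,V)$, and let

$$\omega(x,q)=\max_v g(x,v)\cdot q-\min_v g(x,v)\cdot q$$

be its width along $q$. When stated, we assume the steering condition: for some $\kappa>0$,

$$\omega(x,q)\ge\kappa\,|a(x)q|,\qquad\forall x\in\mathcal O,\ q\in\mathbb R^d.\tag{1.5}$$

## 1.2 Invariant Density and Optimal Cost

The results of this subsection are of a standard type (cf. [13], Garroni and Menaldi [6], Arapostathis et al. [1]). We give proofs because we need uniform estimates for exponents on both sides of $d$.

Fix $\gamma_1$ with $\max(\gamma,1)<\gamma_1<2$ and put $p_1=d/(3-\gamma_1)$. Then $d/2<p_1<d$ and $W^{2,p_1}\subset C^{\gamma_1-1}$. We always take $p_1\le p<\infty$, and we write

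$$D_p=\{u\in W^{2,p}(\mathcal O):Bu=0\},\qquad D=\bigcap_pD_p,\qquad |u|_p=\inf_{t\in\mathbb R}\|u-t\|_{W^{2,p}},$$

$$Nu=|\nabla u|+\int|\delta u|\,M_0(x,dz),\qquad Qu=\int|u(x+z)-u(x)|\,|z|\,M_0(x,dz).$$

Clearly $Qu\le CNu$ and $Qu\le C[u]_{\gamma_1-1}$, where the bracket is the Hölder seminorm. For each $\eta>0$,

$$\|Nu\|_p\le\eta\|u\|_{W^{2,p}}+C_\eta\|u\|_p.\tag{1.6}$$

To see this, extend $u$ to $\mathbb R^d$ and take $d/2<s<p$. The Sobolev–Poincaré inequality, summed over dyadic balls centered at $x$, gives for a.e. $x$ the classical bound

$$|\delta u(x,z)|\le C|z|^2\big[\mathsf M(|\nabla^2u|^s)(x)\big]^{1/s},$$

where $\mathsf M$ is the maximal operator (cf. Calderón and Zygmund [3]). So the jumps with $|z|\le r$ contribute at most $Cr^{2-\gamma_1}\|u\|_{W^{2,p}}$ to (1.6). The rest of $Nu$ is at most $C_r(\|u\|_\infty+|\nabla u|)$, and compact embedding completes the proof.

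Let $\mathfrak L$ be the class of operators of the form (1.4) with arbitrary Borel coefficients $g(x)$, $c(x,z)$ obeying the same bounds as those of the model.

**Lemma 1.1** *Let (1.1)–(1.3) hold and let $\mathcal L\in\mathfrak L$.*

*(i) If $u\in D$ and $\mathcal Lu\ge0$ a.e., then $u$ is constant.*

*(ii) There is a unique probability density $m$ such that $\mathcal L(D_p)=\{f\in L^p:\int fm=0\}$ for every $p$. Moreover $m>0$ a.e.*

*(iii) For $u\in D_p$ and $t\in\mathbb R$ we have $|u|_p+|t|\le C\|\mathcal Lu-t\|_p$, with $C$ independent of $\mathcal L$.*

**Proof.** (i) Write $\mathcal Lu=L_0u+\bar g\cdot\nabla u+\int\delta u\,(1+c)M_0$, with $\bar g$ bounded. Suppose that $U\in\bigcap_pW^{2,p}$ attains its global maximum at $x_*\in\mathcal O$. Small jumps contribute uniformly little to $\mathcal LU$, because $U\in C^{1+\theta}$ for all $\theta<1$. For the other jumps we use $\delta U(x,z)\le U(x_*)-U(x)+C|\nabla U(x)|$. Hence $\limsup_{x\to x_*}(\mathcal L-L_0)U\le0$. Bony's principle [2] states that $\operatorname{ess\,liminf}_{x\to x_*}L_0U\le0$. So $\mathcal LU$ has no positive lower bound near $x_*$.

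If $u$ is not constant, there is a ball $B_R(y)\subset\mathcal O$ on which $u<\max u$, with $u(x_1)=\max u$ at some $x_1\in\partial B_R(y)$. Let $\psi=e^{-k|x-y|^2}-e^{-kR^2}$. From $e^t\ge1+t$ we get $\delta\psi\ge-k|z|^2e^{-k|x-y|^2}$. Thus, for large $k$, $\mathcal L\psi$ has a positive lower bound on the shell $R/2<|x-y|<R$.

For small $\eta>0$ we have $u+\eta\psi\le\max u$ off this shell, hence everywhere by the first paragraph. Therefore $\nabla u(x_1)\ne0$. This is impossible if $x_1\in\mathcal O$. If $x_1\in\partial\mathcal O$, then $\nabla u(x_1)$ is normal, which contradicts $Bu=0$.

(ii) For large $\mu$ the operator $\mu-L_0:D_p\to L^p$ is bijective, and $\mu\|u\|_p+\|u\|_{W^{2,p}}\le C\|(\mu-L_0)u\|_p$ (cf. Lunardi [10, §3.1.1]). By (1.6) the same holds for $\mathcal L$, uniformly in $\mathfrak L$. So $\mathcal L$ is Fredholm of index zero. Using the resolvent for two exponents, we also see that $u\in D_p$ and $\mathcal Lu\in L^\infty$ imply $u\in D$.

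By (i) the kernel consists of the constants. The range is therefore the annihilator of a single $m\in L^{p'}$, and the function found for $p_1$ serves for all $p$. By (i) again, $\int fm\ne0$ for every bounded $f\ge0$, $f\ne0$. Hence $m$ has a strict constant sign a.e., and we normalize it.

(iii) Otherwise there are $\mathcal L_j$, $t_j$ and $u_j$ of mean zero with $\|u_j\|_{W^{2,p}}+|t_j|=1$ and $\mathcal L_ju_j-t_j\to0$ in $L^p$. Along a subsequence, $(u_j,t_j)$ converges weakly to some $(u,t)$, which is nonzero by the resolvent estimate. We may assume that $g_j$ and $c_j/|z|$ converge weakly-$*$ in $L^\infty(dx)$ and $L^\infty(|z|^2M_0(x,dz)dx)$. By (1.6), $N(u_j-u)\to0$ in $L^p$. So $\mathcal Lu=t$ for the limit operator $\mathcal L\in\mathfrak L$. Now (i), applied to $u$ or $-u$, gives $(u,t)=0$, a contradiction. $\square$

We call $m$ the *invariant density*, and we write $m_v$ for that of a feedback $v$. Define

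$$\mathcal Aw=\min_v\{\mathcal L_vw+\ell(\cdot,v)\}=L_0w+I_0w+H(w).$$

The operator $H$ is concave, and $|H(w+u)-H(w)|\le C(|\nabla u|+Qu)$.

**Proposition 1.2** *Let (1.1)–(1.3) hold and let $f\in L^p$. There are a unique constant $\lambda(f)$ and a function $w\in D_p$, unique up to a constant, such that $\mathcal Aw+f=\lambda(f)$. For two such problems,*

$$|w-w'|_p+|\lambda(f)-\lambda(f')|\le C\|f-f'\|_p.\tag{1.7}$$

*Moreover,*

$$\lambda(f)=\min_{v(\cdot)}\int_{\mathcal O}[f(x)+\ell(x,v(x))]\,m_v(x)\,dx.\tag{1.8}$$

**Proof.** If $v,v'$ are measurable minimizers for $w,w'$, then

$$\mathcal L_v(w-w')\le\mathcal Aw-\mathcal Aw'\le\mathcal L_{v'}(w-w').$$

So $\mathcal Aw-\mathcal Aw'=\mathcal L(w-w')$ for some $\mathcal L\in\mathfrak L$, and Lemma 1.1 (iii) gives (1.7).

For existence, send $w$ to the mean zero solution $u\in D_p$ of $(L_0+I_0)u+H(w)+f=\text{const}$. This map is continuous and compact by (1.6). If $w=\theta u$ with $0\le\theta\le1$, then $\mathcal Lw+\theta(f+\ell(\cdot,v))$ is constant for some $\mathcal L\in\mathfrak L$ and some feedback $v$. So such $w$ form a bounded set, and Schaefer's fixed point theorem applies. Finally, integrate $\mathcal L_vw+\ell+f\ge\lambda(f)$ against $m_v$, with equality for a minimizer, to get (1.8). $\square$

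Under the hypotheses of [13], $m_v$ is the invariant density of the controlled process and $\lambda(f)$ is the optimal long run average of $f+\ell$; see [13, Theorem 2.2 and Corollary 3.6]. In our wider class we take (1.8) as the definition of the optimal cost.

# 2 Equivalent Models

Two models on $\mathcal O$ are *equivalent* if $\lambda(f)=\tilde\lambda(f)$ for all $f\in C^\infty(\bar{\mathcal O})$. A tilde marks the objects of the second model, and the control sets may differ. A model has *hidden jumps* if it has jumps and is equivalent to a model without jumps. We first construct such models, and then study what equivalence implies.

## 2.1 Hidden Jumps

**Theorem 2.1** *Consider a model without jumps, and let $\bar\kappa>0$ satisfy $\tilde\omega(x,q)\le\bar\kappa|\tilde a(x)q|$ for all $x,q$. Let $0<\sigma<2$, $C_0>\bar\kappa/\sigma$ and $y_0\in\mathcal O$. Then there is a model with the same $b$, $V$ and $\ell$, satisfying (1.3) with this $C_0$, such that:*

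*(i) $M_0(x,dz)$ has a density bounded by $C|z|^{-d-\sigma}$, and comparable to $|z|^{-d-\sigma}$ for $(x,z)$ near $(y_0,0)$;*

*(ii) $a=\rho\tilde a$ and $g(x,v)=\rho(x)\tilde g(x,v)+\beta(x)$, with $\rho>0$ smooth and $\beta$ bounded;*

*(iii) $m_v=\tilde m_v$ for every feedback $v$. In particular, the two models are equivalent.*

**Proof.** We look for generators of the form $\tilde{\mathcal L}_vT$, where $T$ does not depend on the control.

Let $A=\tilde a(y_0)$ and $k_0(z)=(z\cdot A^{-1}z)^{-(d-2+\sigma)/2}$. A direct calculation gives

$$A:\nabla^2k_0(z)=\sigma\,\frac{|A\nabla k_0(z)|}{|z|}\asymp|z|^{-d-\sigma}.$$

Since $\bar\kappa/C_0<\sigma$, we can choose $r<1$ so small that $\bar B_{7r}(y_0)\subset\mathcal O$ and $k=k_0$ satisfies

$$\tilde a(x):\nabla^2k(z)+\tilde g(x,v)\cdot\nabla k(z)\ \ge\ \frac{\bar\kappa}{C_0}\,\frac{|\tilde a(x)\nabla k(z)|}{|z|}\tag{2.1}$$

for $x\in B_{2r}(y_0)$, $0<|z|<r$ and $v\in V$. Inequality (2.1) passes to $k=\vartheta(k_0)$ whenever $\vartheta$ is smooth, convex and nondecreasing. Take $\vartheta=0$ on $(-\infty,t_0]$ and $\vartheta'=1$ on $[t_0+1,\infty)$, with $t_0$ large. Then $k$ is nonnegative, integrable and supported in $B_r(0)$.

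For $x\in B_{2r}(y_0)$, let $J_v(x,z)$ be the left side of (2.1) evaluated at $-z$, and let $J=\min_vJ_v$. Then $J\ge0$ and

$$0\le J_v-J\le\bar\kappa\,|\tilde a(x)\nabla k(-z)|\le C_0|z|\,J.$$

Choose $0\le\eta\in C_c^\infty(B_r(y_0))$ with $\eta(y_0)>0$ and $k*\eta\le1/2$. Define

$$M_0(x,dz)=\eta(x+z)J(x,z)\,dz,\qquad c=(J_v-J)/J.$$

Here $c=0$ where $J=0$, and both $M_0$ and $c$ vanish for $x\notin B_{2r}(y_0)$. This gives (i), the bound on $c$ in (1.3), and (1.2) for every $\gamma\in(\sigma,2)$.

Now put

$$\rho=1-k*\eta,\qquad Tw=\rho w+k*(\eta w).$$

The operator $T$ is bounded on $W^{2,p}$, $T1=1$, and $Tw=w$ outside $B_{2r}(y_0)$. So $T$ maps $D_p$ into itself.

Let $w$ be smooth. Fix $x$, and split $w$ into its first order Taylor polynomial at $x$ and a remainder $R$. Since $\eta R$ vanishes to second order at $x$, the first and second derivatives of $k*(\eta R)$ at $x$ can be placed on $k$. Indeed, the boundary terms on $\partial B_\varepsilon(x)$ are $O(\varepsilon^{2-\sigma})$. Writing $\pi_i$ for the coordinate functions, we obtain

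$$\tilde{\mathcal L}_vTw=\rho\tilde L_0w+\sum_i(\tilde{\mathcal L}_vT\pi_i)\,\partial_iw+\int\delta w\,(1+c)M_0(x,dz).$$

The functions $T\pi_i$ are smooth. So the right side is an operator $\mathcal L_vw$ of the form (1.4), with

$$a=\rho\tilde a,\qquad g_i=\tilde{\mathcal L}_vT\pi_i-\int z_i\,c\,M_0(x,dz).$$

The same integration by parts gives $\nabla T\pi_i(x)=\rho e_i+\int z_i\nabla k(-z)\eta(x+z)\,dz$. Hence $g(x,v)-g(x,v')=\rho\,[\tilde g(x,v)-\tilde g(x,v')]$, which proves (ii).

By density, $\mathcal L_v=\tilde{\mathcal L}_vT$ on $W^{2,p}$ for every feedback. Thus $\mathcal L_v(D_p)\subset\tilde{\mathcal L}_v(D_p)$, and (iii) follows from Lemma 1.1 (ii) and (1.8). $\square$

**Remark 2.2** If $\tilde g$ is Hölder continuous in $x$, uniformly in $v$, the new model satisfies the hypotheses of [13]. In the notation used there, take $\pi(d\zeta)=C|\zeta|^{-d-\sigma}d\zeta$ on $B_r(0)$ and $j(x,\zeta)=\chi(x)\zeta$. Here $\chi$ is a cutoff supported in $B_{5r}(y_0)$, equal to $1$ on $B_{2r}(y_0)$, with $|\nabla\chi|\le1/(2r)$. $\square$

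## 2.2 What the Optimal Cost Determines

Consider two equivalent models, and use common exponents $\alpha,\gamma_1$. By (1.7), $\lambda=\tilde\lambda$ on $L^p$. For $w\in D$ we have $\lambda(-\mathcal Aw)=0$. So there is a unique $\Phi w\in\tilde D$ of mean zero such that

$$\tilde{\mathcal A}\,\Phi w=\mathcal Aw.\tag{2.2}$$

By symmetry, $\Phi$ is a bijection modulo constants.

**Theorem 2.3** *Let two models be equivalent, and let the first satisfy (1.5). Then $b$ and $\tilde b$ are parallel, and there are a positive $\rho\in C^\alpha(\bar{\mathcal O})$ and a bounded measurable $\beta$ such that*

$$a=\rho\tilde a,\qquad G=\rho\tilde G+\beta\quad\text{a.e.}$$

*Moreover, for each $w\in D$, for a.e. $x$ and all $q\in\mathbb R^d$,*

$$\min_v\{\mathcal L_vw+\ell+g\cdot q\}=\min_{\tilde v}\{\tilde{\mathcal L}_{\tilde v}\Phi w+\tilde\ell+(\rho\tilde g+\beta)\cdot q\}.\tag{2.3}$$

**Proof.** Fix $w\in D$ and put $\tilde w=\Phi w$. Define

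$$h(x,q)=\min_v\{\mathcal L_vw+\ell+g\cdot q\}-(L_0+I_0)w,$$

and define $\tilde h$ in the same way from $\tilde w$. These functions are Lipschitz in $q$, uniformly in $x$, and

$$|H(w+u)(x)-h(x,\nabla u(x))|\le C\,Qu(x).\tag{2.4}$$

*Step 1: the action of $\Phi$ on small bumps.* Fix $x_0\in\mathcal O$. Call $\phi,\tilde\phi\in C_c^\infty(\mathbb R^d)$ a *matched pair* if $a(x_0):\nabla^2\phi=\tilde a(x_0):\nabla^2\tilde\phi$. Write $\phi_\varepsilon(x)=\varepsilon\phi((x-x_0)/\varepsilon)$. We claim that, for a matched pair,

$$\big\|\nabla[\Phi(w+\phi_\varepsilon)-\tilde w-\tilde\phi_\varepsilon]\big\|_\infty\to0\quad\text{as }\varepsilon\to0.\tag{2.5}$$

By (2.2),

$$|\tilde{\mathcal A}\Phi(w+\phi_\varepsilon)-\tilde{\mathcal A}(\tilde w+\tilde\phi_\varepsilon)|\le|L_0\phi_\varepsilon-\tilde L_0\tilde\phi_\varepsilon|+CN\phi_\varepsilon+C\tilde N\tilde\phi_\varepsilon.$$

The first term on the right is $O(\varepsilon^{\alpha-1})$ and is supported in a ball of radius $O(\varepsilon)$. Next, $|\delta\phi_\varepsilon|\le C\min(|z|,|z|^2/\varepsilon)\le C\varepsilon^{1-\gamma_1}|z|^{\gamma_1}$. Far from the support, $|\delta\phi_\varepsilon|\le C\varepsilon$ and only jumps with $|z|\ge|x-x_0|/2$ count. Hence

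$$N\phi_\varepsilon\le C\varepsilon(\varepsilon+|x-x_0|)^{-\gamma_1},$$

and likewise for $\tilde N\tilde\phi_\varepsilon$. For $p>d$, the $L^p$ norm of the right side is therefore $O(\varepsilon^{\alpha-1+d/p}+\varepsilon^{1-\gamma_1+d/p})$. This tends to zero if $p$ is close to $d$. Now (1.7) and Sobolev's embedding give (2.5).

*Step 2: comparison of concavity defects.* Let $(\phi_i,\tilde\phi_i)$, $1\le i\le k$, be matched pairs supported in $B_R(0)$, with $\sum\phi_i=\sum\tilde\phi_i=0$. Put $w_i=w+\phi_{i,\varepsilon}$ and $\bar w=k^{-1}\sum\Phi w_i$. By concavity, the functions

$$E=kH(w)-\sum H(w_i),\qquad\tilde E=k\tilde H(\bar w)-\sum\tilde H(\Phi w_i)$$

are nonnegative. The linear terms cancel, so $H,\tilde H$ may be replaced here by $\mathcal A,\tilde{\mathcal A}$. Let $\tilde v$ be a minimizing feedback for $\tilde w$, and let $m=\tilde m_{\tilde v}$. By (2.2),

$$\tilde E-E=k(\tilde{\mathcal A}\bar w-\tilde{\mathcal A}\tilde w)\le k\,\tilde{\mathcal L}_{\tilde v}(\bar w-\tilde w).$$

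Integration against $m$ yields

$$\int_{B_{R\varepsilon}(x_0)}\tilde E\,m\,dx\le\int_{\mathcal O}E\,m\,dx.\tag{2.6}$$

Consider the finite measure

$$\nu(U)=\iint[1_U(x)+1_U(x+z)]\,|z|^{\gamma_1}M_0(x,dz)\,m(x)dx.$$

Almost every $x_0$ has the following properties: $m(x_0)>0$; $\nu(B_r(x_0))=O(r^d)$; and $x_0$ is a Lebesgue point of $m$, $mh(\cdot,q)$ and $m\tilde h(\cdot,q)$ for all rational $q$. Take such a point. Since $|z|\min(\varepsilon,|z|)\le\varepsilon^{2-\gamma_1}|z|^{\gamma_1}$, we have

$$\int m\,Q\phi_{i,\varepsilon}\,dx\le C\varepsilon^{2-\gamma_1}\nu(B_{R\varepsilon}(x_0))=o(\varepsilon^d),\qquad\|\tilde Q\tilde\phi_{i,\varepsilon}\|_\infty\le C\varepsilon^{2-\gamma_1}.$$

By (2.4), we may replace $E$ in (2.6) by $\sum[h(x,0)-h(x,\nabla\phi_{i,\varepsilon})]$, with an error $o(\varepsilon^d)$ in the integral. By (2.5) and the analogue of (2.4), $\tilde E$ differs from $\sum[\tilde h(x,0)-\tilde h(x,\nabla\tilde\phi_{i,\varepsilon})]$ by a uniform $o(1)$.

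Divide (2.6) by $\varepsilon^dm(x_0)$ and let $\varepsilon\to0$. This gives one inequality in

$$\sum_i\int_{\mathbb R^d}[h(x_0,\nabla\phi_i)-h(x_0,0)]\,dy=\sum_i\int_{\mathbb R^d}[\tilde h(x_0,\nabla\tilde\phi_i)-\tilde h(x_0,0)]\,dy.\tag{2.7}$$

We have not used (1.5), so exchanging the models gives the other. The exceptional null set of points $x_0$ does not depend on the pairs.

*Step 3: the pointwise identity.* Fix a point where (2.7) holds and omit it from the notation. For a symmetric 3-tensor $X$, let $aX$ be the vector with components $\sum_{ij}a_{ij}X_{ijl}$. Define the Lipschitz function

$$F(X)=h(\tilde aX)-h(0)-\tilde h(aX)+\tilde h(0).$$

For each $\psi\in C_c^\infty(\mathbb R^d)$, the pair $\phi=\tilde a:\nabla^2\psi$, $\tilde\phi=a:\nabla^2\psi$ is matched. So (2.7), with $k=2$ and $k=3$, says that $\psi\mapsto\int F(\nabla^3\psi)$ is additive.

Given a symmetric 3-tensor $Y$, add to $\psi$ a test function whose third derivative equals $Y$ near $\operatorname{supp}\psi$. Additivity gives

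$$\int F_Y(\nabla^3\psi)\,dy=0,\qquad F_Y(X)=F(X+Y)-F(X)-F(Y).$$

The function $F_Y$ is bounded, because $F$ is Lipschitz.

Take $\psi(y)=j^{-3}\chi(y)\Theta(j\xi\cdot y)$, with $\Theta$ smooth and 1-periodic. Let $j\to\infty$, and then let the cutoff $\chi$ increase to the indicator of a ball. We get $\int_0^1F_Y(\theta(s)\xi^{\otimes3})\,ds=0$ for $\theta=\Theta'''$. By approximation this holds for every bounded $\theta$ of mean zero. Choosing $\theta$ with the two values $t$ and $-jt$ gives

$$jF_Y(t\xi^{\otimes3})+F_Y(-jt\xi^{\otimes3})=0.$$

Since $F_Y$ is bounded, $F_Y(t\xi^{\otimes3})=0$. The tensors $\xi^{\otimes3}$ span the symmetric 3-tensors and $Y$ is arbitrary. So $F$ is additive, and hence linear.

The function $h$ differs by a bounded amount from $s(q)=\min_{g\in G}g\cdot q$. If $aX=0$, then $t\mapsto h(t\,\tilde aX)$ is affine. This forces $\omega(\tilde aX)=0$, and so $\tilde aX=0$ by (1.5). Therefore $\tilde aX=S(aX)$ for some matrix $S$. Taking $X=\xi^{\otimes3}$ we find

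$$(\xi\cdot\tilde a\xi)\,\xi=(\xi\cdot a\xi)\,S\xi.$$

Every vector is an eigenvector of $S$, so $S$ is scalar and $a=\rho\tilde a$. By continuity this holds on $\bar{\mathcal O}$, with $\rho=\operatorname{tr}a/\operatorname{tr}\tilde a$. The linearity of $F$ now reads

$$h(q)-h(0)=\tilde h(\rho q)-\tilde h(0)+\beta\cdot q\tag{2.8}$$

for some vector $\beta$. Letting $q\to\infty$ along rays gives $s(q)=\rho\tilde s(q)+\beta\cdot q$, that is, $G=\rho\tilde G+\beta$. So $\beta$ is bounded, measurable and independent of $w$. Adding (2.2) to (2.8) proves (2.3).

*Step 4: the boundary.* Put $\xi=\nabla w(x)$ and $\xi'=\nabla\tilde w(x)/\rho(x)$. By (2.8), the function $q\mapsto s(\xi+q)-s(\xi'+q)$ is constant up to an error $C(1+Qw+\tilde Q\tilde w)$. Its values at $-\xi$ and $-\xi'$ differ by $\omega(x,\xi-\xi')$. Also $|\tilde w|_{p_1}\le C(1+|w|_{p_1})$, by (1.7) and (2.2). Hence (1.5) gives

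$$|\nabla\tilde w-\rho\nabla w|\le C(1+|w|_{p_1}),\tag{2.9}$$

first a.e. and then on $\bar{\mathcal O}$ by continuity. The constant does not depend on $w$.

Let $x_0\in\partial\mathcal O$ and $q\perp b(x_0)$. By extension of Cauchy data, there are $\zeta_i\in C^2(\bar{\mathcal O})$ with $\zeta_i=0$ and $\nabla\zeta_i=b_i\,n/(b\cdot n)$ on $\partial\mathcal O$. Choose $\phi\in C_c^\infty(\mathbb R^d)$ with $\nabla\phi(0)=q$, and take

$$w=\phi_\varepsilon-\sum_i\zeta_i\,\partial_i\phi_\varepsilon.$$

Then $w\in D$, $\nabla w(x_0)=q$ and $|w|_{p_1}=O(\varepsilon^{d/p_1-1})\to0$. Since $\tilde B\tilde w=0$, (2.9) gives $|\tilde b(x_0)\cdot q|\le C$, with $C$ independent of $q$. Thus $\tilde b(x_0)\cdot q=0$. $\square$

## 2.3 Separate Controls

A model has *separate controls* if $V=V_1\times V_2$, $g=g(x,v_1)$, $c=c(x,v_2,z)$ and $\ell=\ell_1(x,v_1)+\ell_2(x,v_2)$. Every model without jumps can be written in this way.

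**Theorem 2.4** *Let two models have separate controls, and let the first satisfy (1.5). They are equivalent if and only if $b$ and $\tilde b$ are parallel and, for some constant $\rho>0$ and some $\psi\in D$,*

$$\mathcal Aw=\min_{\tilde v}\{\rho\,\tilde{\mathcal L}_{\tilde v}w+\tilde\ell+\tilde{\mathcal L}_{\tilde v}\psi\},\qquad\forall w\in D.\tag{2.10}$$

*In that case, for a.e. $x$, the families $(1+c(x,v,\cdot))M_0(x,\cdot)$ and $\rho(1+\tilde c(x,\tilde v,\cdot))\tilde M_0(x,\cdot)$ have the same vaguely closed convex hull, as Radon measures on $(\mathcal O-x)\setminus\{0\}$.*

Thus, apart from convexification, one can only change the unit of time and add a potential term to the cost (for the latter, cf. Ng et al. [14]).

**Proof.** Sufficiency follows from Proposition 1.2. For necessity, put

$$\psi=\Phi0,\qquad \xi=\nabla w,\qquad\xi'=\rho^{-1}\nabla(\Phi w-\psi),\qquad H_1(q)=\min_{v_1}\{g\cdot q+\ell_1\}.$$

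Separation gives $h(q)-h(0)=H_1(\xi+q)-H_1(\xi)$, and similarly for $\tilde h$. Comparing (2.8) for $w$ with (2.8) for $0$, we obtain

$$H_1(\xi+q)-H_1(\xi)=H_1(\xi'+q)-H_1(\xi'),\qquad\forall q.$$

So $j\mapsto H_1(j(\xi-\xi'))$ is affine on $\mathbb Z$, and (1.5) forces $\xi=\xi'$.

Thus $\rho\nabla w$ is a gradient for every $w\in D$. Taking $w=x_i$ on a ball gives $\partial_j\rho=0$ there for $j\ne i$. Since $d\ge2$, $\rho$ is constant. Then $\Phi w=\rho w+\psi$ up to a constant, and (2.2) becomes (2.10).

Apply (2.10) to $jw$ and let $j\to\infty$. For $w\in C_c^\infty(\mathcal O)$ and a.e. $x\notin\operatorname{supp}w$ we get

$$\min_v\int w(x+z)(1+c)M_0(x,dz)=\rho\min_{\tilde v}\int w(x+z)(1+\tilde c)\tilde M_0(x,dz).$$

A countable dense family of test functions and the Hahn–Banach theorem give the last assertion. $\square$

# 3 Critical Order of the Jumps

We first show that, under (1.5), jumps can be hidden only through a factorization like the one used in Theorem 2.1.

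**Proposition 3.1** *Let a model satisfying (1.5) be equivalent to a model without jumps. With $\rho,\beta$ as in Theorem 2.3, put*

$$\hat g(x,v)=\frac{g(x,v)-\beta(x)}{\rho(x)},\qquad\hat{\mathcal L}_v=\tilde L_0+\hat g(x,v)\cdot\nabla.$$

*Then there is a linear map $T:D\to D$ such that, for each $w\in D$, for a.e. $x$ and all $v\in V$,*

$$\mathcal L_vw=\hat{\mathcal L}_vTw.\tag{3.1}$$

**Proof.** By Theorem 2.3, $D=\tilde D$ and $\hat g(x,v)\in\tilde G(x)$ a.e. Fix $v_0\in V$. Subtract $g(x,v_0)\cdot q$ from (2.3) and take the supremum over $q$. On the right side use the variable $q'=\nabla\Phi w+\rho q$. The result is

$$\sup_q\min_v\{\mathcal L_vw+\ell+[g-g(\cdot,v_0)]\cdot q\}=\hat{\mathcal L}_{v_0}\Phi w+\ell_0,\tag{3.2}$$

where $\ell_0=\sup_{q'}\min_{\tilde v}\{\tilde\ell+[\tilde g-\hat g(\cdot,v_0)]\cdot q'\}$ is bounded and independent of $w$.

The minimum in (3.2) is jointly concave in $(w,q)$, so the left side is concave in $w$. For $0\le\theta\le1$ it follows that

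$$\hat{\mathcal L}_{v_0}\big[\Phi(\theta w+(1-\theta)w')-\theta\Phi w-(1-\theta)\Phi w'\big]\ge0.$$

By Lemma 1.1 (i) the bracket is constant, and it has mean zero. So $\Phi w=Tw+\Phi0$ with $T$ linear.

Taking $v=v_0$ in (3.2) gives

$$\hat{\mathcal L}_{v_0}(Tw+\Phi0)+\ell_0\le\mathcal L_{v_0}w+\ell(\cdot,v_0).$$

Apply this to $jw$ and let $j\to\pm\infty$ to obtain (3.1) for $v_0$. Both sides of (3.1) are continuous in $v$, so a countable dense set of controls $v_0$ suffices. $\square$

We can now prove the main estimate.

**Theorem 3.2** *Let (1.1)–(1.3) and (1.5) hold. If the model has hidden jumps, then*

$$\liminf_{\varepsilon\to0}\ \varepsilon^{\kappa/C_0}\int_{\mathcal O}M_0(x,\{|z|>\varepsilon\})\,dx>0.\tag{3.3}$$

**Proof.** Put $\sigma=\kappa/C_0$. Fix $v_0\in V$ and let $L=\hat{\mathcal L}_{v_0}$, a uniformly elliptic differential operator with bounded drift. We use the following facts about strong solutions from Gilbarg and Trudinger [7]: the weak and strong maximum principles (Theorems 9.1 and 9.6), solvability of the Dirichlet problem (Theorem 9.15), the local bound of a subsolution by the mean of its positive part (Theorem 9.20), and Harnack's inequality (Corollary 9.25). The core of the proof is a three spheres argument of Hadamard's type (cf. Protter and Weinberger [15]).

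*Step 1: a differential inequality.* Let $0\le\chi\in C_c^\infty(\mathcal O\cap B_\varepsilon(y))$, $u=T\chi$ and $f(x)=\int\chi(x+z)M_0(x,dz)$. For a.e. $x\notin B_\varepsilon(y)$, (3.1) and (1.3) give

$$f\le\hat{\mathcal L}_vu\le[1+C_0(|x-y|+\varepsilon)]\,f,\qquad\forall v\in V.$$

The oscillation of the middle term over $v$ is $\omega(x,\nabla u)/\rho\ge\kappa|\tilde a\nabla u|$. Hence

$$Lu\ \ge\ f\ \ge\ \frac{\sigma\,|\tilde a\nabla u|}{|x-y|+\varepsilon}\qquad\text{a.e. in }\mathcal O\setminus B_\varepsilon(y).\tag{3.4}$$

*Step 2: a barrier.* Let $r_y(x)=[(x-y)\cdot\tilde a(y)^{-1}(x-y)]^{1/2}$. For a constant $\Lambda\ge1$, define a decreasing function $\Theta$ by

$$-\Theta'(r)=r^{1-d-\sigma}\exp(\Lambda r^\alpha-\Lambda\varepsilon/r),\qquad\Lambda\varepsilon\le r\le\Lambda^{-1/\alpha}.$$

On this range the exponential lies in $[e^{-1},e]$, and $|\Theta''|\le C|\Theta'|/r$ with $C$ independent of $\Lambda$. For $k=\Theta(r_y)$ and $r=r_y(x)$ we compute

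$$\tilde a(y):\nabla^2k=\frac{|\Theta'|}r\Big(\sigma-\Lambda\alpha r^\alpha-\frac{\Lambda\varepsilon}r\Big),\qquad\frac{|\tilde a(y)\nabla k|}{|x-y|}=\frac{|\Theta'|}r.$$

Since $\tilde a$ is Hölder continuous and the drift is bounded,

$$Lk-\frac{\sigma|\tilde a\nabla k|}{|x-y|+\varepsilon}\le\frac{|\Theta'|}r\Big[(C-\Lambda\alpha)r^\alpha+(C-\Lambda)\frac\varepsilon r\Big]\le0\tag{3.5}$$

once $\Lambda$ is large. Fix such a $\Lambda$, independent of $y$ and $\varepsilon$, and so large that $B_{2\varepsilon}(y)\subset\{r_y<\Lambda\varepsilon/2\}$.

*Step 3: localization.* The image of $M_0(x,dz)dx$ under $(x,z)\mapsto(x,x+z)$ is a nonzero measure on $\mathcal O\times\mathcal O$, carried off the diagonal. Choose $(x_0,y_0)$ in its support, with $x_0\ne y_0$. Fix $R\le\Lambda^{-1/\alpha}$ and a ball $U\subset\mathcal O$ centered at $x_0$ such that $\{r_{y_0}\le3R\}\subset\mathcal O\setminus\bar U$. Put

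$$K=\{3R/4\le r_{y_0}\le2R\},\qquad\Omega=\mathcal O\setminus\{r_{y_0}\le2R/3\}.$$

Both sets are connected, because $d\ge2$. Fix $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$ and $\chi(y_0)>0$. Take its support so small that, for all $y\in\operatorname{supp}\chi$,

$$\{r_y=R\}\subset K,\qquad\{r_y\le R/2\}\subset\{r_{y_0}<2R/3\}.$$

Let $\varepsilon$ be so small that $t=\Lambda\varepsilon\le R/4$. Write $\chi$ as a finite sum of smooth $\chi_j\ge0$ supported in $B_\varepsilon(y_j)$, with $y_j\in\operatorname{supp}\chi$. Let $u_j,f_j$ be the corresponding functions of Step 1, let $r_j=r_{y_j}$, and put

$$S_j(r)=\max\{u_j(x):x\in\bar{\mathcal O},\ r_j(x)\ge r\},\qquad t\le r\le R.$$

This function is nonincreasing. Since $Lu_j\ge0$ on $\{r_j>r\}$ and $Bu_j=0$, the strong maximum principle and Hopf's lemma show that the maximum is attained on $\{r_j=r\}$. From now on the positive constants $C,c_1,c_2,\dots$ do not depend on $j$ or $\varepsilon$.

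*Step 4: three spheres.* By (3.5), every increasing affine function of $\Theta(r_j)$ is a supersolution of the operator on the left of (3.5), and so is every constant. By (3.4), $u_j$ is a subsolution. On a shell, their difference satisfies a linear inequality with bounded drift, so the weak maximum principle applies. It follows that $S_j(r)$ is a convex function of $\Theta(r)$. Comparing the slopes of two chords gives

$$S_j(t)-S_j(2t)\ge c_1\,t^{2-d-\sigma}\,[S_j(R/2)-S_j(R)].\tag{3.6}$$

*Step 5: the small scale.* Let $Z_j=\{t/2<r_j<4t\}$, and let $\bar u_j$ be the mean of $u_j$ over $\{2t<r_j<4t\}$. Then $\bar u_j\le S_j(2t)$. The local bound for subsolutions, Poincaré's inequality on the connected shell $Z_j$, and (3.4) give in turn

$$S_j(t)-S_j(2t)\le Ct^{-d}\int_{Z_j}|u_j-\bar u_j|\le Ct^{1-d}\int_{Z_j}|\nabla u_j|\le Ct^{2-d}\int_{Z_j}f_j.\tag{3.7}$$

*Step 6: the large scale.* Let $\varphi_j\ge0$ solve $L\varphi_j=-f_j1_U$ in $\Omega$, with $\varphi_j=0$ on $\partial\Omega$. The function $S_j(R/2)-u_j$ is nonnegative on $\bar\Omega$, so by (3.4) it dominates $\varphi_j$.

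Fix $x_1\in K$. Since $L\varphi_j=0$ in $\{2R/3<r_{y_0}<3R\}$, Harnack's inequality yields

$$S_j(R/2)-S_j(R)\ge\min_K\varphi_j\ge c_2\,\varphi_j(x_1).$$

The sum $\sum_j\varphi_j$ solves the same Dirichlet problem with source $1_U(x)\int\chi(x+z)M_0(x,dz)$. This source is bounded and independent of $\varepsilon$. It is nonzero by the choice of $(x_0,y_0)$. The strong maximum principle therefore gives

$$\sum_j[S_j(R/2)-S_j(R)]\ge c_3>0.\tag{3.8}$$

Finally, a jump from $Z_j$ into $B_\varepsilon(y_j)$ has length greater than $\varepsilon$, and $\sum\chi_j\le1$. Combining (3.6)–(3.8), we obtain

$$\int_{\mathcal O}M_0(x,\{|z|>\varepsilon\})\,dx\ge\sum_j\int_{Z_j}f_j\,dx\ge c_4\,(\Lambda\varepsilon)^{-\sigma},$$

which is (3.3). $\square$

Together with Theorem 2.1, this answers our question.

**Corollary 3.3** *Fix $\mathcal O$, $0<\gamma<2$, $C_0>0$ and $\kappa>0$. A model with hidden jumps which satisfies (1.1)–(1.3) and (1.5) with these constants exists if and only if*

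$$\gamma\,C_0>\kappa.$$

*Moreover, a model satisfying (1.5) has no hidden jumps if its total jump rate is integrable over $\mathcal O$, or if $\kappa\ge2C_0$.*

**Proof.** By (1.2) and dominated convergence, $\varepsilon^\gamma\int_{\mathcal O}M_0(x,\{|z|>\varepsilon\})\,dx\to0$. This contradicts (3.3) when $\gamma\le\kappa/C_0$, and in particular when $\kappa\ge2C_0$. An integrable total rate also contradicts (3.3).

Conversely, let $\gamma C_0>\kappa$ and choose $\sigma\in(\kappa/C_0,\gamma)$. Take any $\tilde a,\tilde b$ satisfying (1.1), let $V$ be the closed unit ball, and put $\tilde g(x,v)=\frac\kappa2\tilde a(x)v$ and $\tilde\ell=0$. Then $\tilde\omega(x,q)=\kappa|\tilde a(x)q|$. Theorem 2.1, with $\bar\kappa=\kappa$, gives a model with hidden jumps satisfying (1.3). It satisfies (1.2) by part (i) of that theorem, and (1.5) by part (ii). $\square$

By Remark 2.2, these examples lie in the class of [13]. So the threshold is the same within that class.

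**Final Comments:** The steering condition cannot be dropped from Theorem 3.2. With no control and normal reflection, the operators $\Delta u$ and $\Delta u+\int_{\mathcal O}[u(y)-u(x)]\,dy$ both have the uniform invariant density, so a bounded jump measure is hidden.

Corollary 3.3 is sharp for the class of models with given constants. For one given diffusion with $\kappa|\tilde aq|\le\tilde\omega(x,q)\le\bar\kappa|\tilde aq|$, we exclude orders below $\kappa/C_0$ and construct all orders in $(\bar\kappa/C_0,2)$. The two bounds meet when the drift sets are translates of $\tilde a(x)\bar B_{\kappa/2}(0)$. We have not treated dimension one, jumps that land on the boundary, or controls that act on the jumps alone.
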